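# A short convergence proof for the nonmonotone second-order Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Han, Sun and Dang for the nonmonotone second-order Wolfe line search. The hypotheses are a twice continuously differentiable objective, a compact level set, bounded step sizes, and descent pairs that are acceptable along subsequences. The method then either stops at a second-order stationary point, or drives the gradient and the negative part of the least Hessian eigenvalue to zero. If the level set contains finitely many critical points, the iterates converge. The usual backward induction from the maximizing indices is replaced by a single backward step, taken where the function values first return to their limiting reference value. An example shows that the theorem fails if acceptability is required only of the whole sequence.

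**Keywords:** Nonmonotone line search; Negative curvature; Descent pair; Wolfe conditions; Global convergence

## 1. Introduction

We study a line search method for

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. Their values at an iterate $x_k$ are written $f_k$, $g_k$, $H_k$, and $\lambda_k=\min\{0,\lambda_{\min}(H_k)\}$. A limit *along* an infinite index set $K$ is a limit as $k\to\infty$ with $k\in K$.

Methods that use negative curvature seek second-order stationary points, at which $g=0$ and $H$ is positive semidefinite. McCormick [1] gave an Armijo rule for this purpose, and Moré and Sorensen [2] gave a Wolfe-type rule on the curve $x+\alpha^2s+\alpha d$. Both rules decrease $f$ at each step. Grippo, Lampariello and Lucidi [3] proposed comparing a trial value with the largest of several recent values instead. This idea was carried over to second-order searches in [4–6], and to the second-order Wolfe rule by Han, Sun and Dang [7].

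The convergence proof in [7] has two stages. The first states that the function values converge and the steps vanish; its proof is deferred to [6]. The second obtains stationarity by a mean value argument and a division into three cases. The standard proof of such a first stage, from [3], selects an index $l(k)$ attaining the recent maximum. It proves two limits along $l(k)-j$ by simultaneous induction on $j$, and then reindexes to recover the whole sequence. This scheme is still used in recent treatments of lower semicontinuous objectives; see [8, Proposition 1] and [9, Lemma 3.7].

Our aim is to prove the main results of [7], Theorems 3.4 and 3.7, without that first stage. Under Assumption 3.1 below, steps that end asymptotically at the limiting reference value must also start there, and must start nearly stationary. Given a subsequence that stays away from stationarity, we apply this fact once, at the first return to that value, and obtain a contradiction.

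The ingredients have earlier sources. The mean value estimate is that of [2], also used in [7]. Passing from a function value to its predecessor is the idea behind the induction step of [3]. The closest relatives of our first-return argument are [10, Lemma 3.2(iv)] and [9, Lemma 3.8], which treat the special case of eventually constant reference values. Our contribution is the way these ingredients are put together.

Section 2 states the rule and the algorithm, and Section 3 proves convergence. Section 4 gives an example concerning the hypotheses, and Section 5 compares the proofs.

## 2. The nonmonotone second-order Wolfe rule

We use the following notions, as in [2, 7].

**Definition 2.1.** A pair $(s,d)$ is a *descent pair* at $x$ if $g(x)^Ts\le0$, $g(x)^Td\le0$, and $d^TH(x)d$ is negative when $H(x)$ has a negative eigenvalue and zero otherwise.

**Definition 2.2.** Descent pairs $(s_k,d_k)$ at the points $x_k$ are *acceptable* if $\{s_k\}$ and $\{d_k\}$ are bounded and

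- (a) $g_k^Ts_k=0$ implies $g_k=0$ and $s_k=0$;
- (b) $g_k^Ts_k\to0$ implies $g_k\to0$ and $s_k\to0$;
- (c) $d_k^TH_kd_k\to0$ implies $\lambda_k\to0$ and $d_k\to0$.

The implications (b) and (c) are understood along any infinite index set.

The wording in [7] leaves this last point unstated. Section 4 shows that the theorems of [7] are false if (b) and (c) refer only to the whole sequence. For bounded iterates, one acceptable choice is $s_k=-g_k$ and $d_k=|\lambda_k|^{1/2}v_k$, where $v_k$ is a unit eigenvector for $\lambda_{\min}(H_k)$ with $g_k^Tv_k\le0$.

Put

$$\phi_k(\alpha)=f(x_k+\alpha^2s_k+\alpha d_k),\qquad q_k=-\phi_k''(0).$$

For a descent pair,

$$\phi_k'(0)=g_k^Td_k\le0,\qquad q_k=2|g_k^Ts_k|+|d_k^TH_kd_k|. \tag{2.1}$$

By Definitions 2.1 and 2.2(a), $q_k=0$ exactly when $x_k$ is second-order stationary. We use this as the termination test.

Fix an integer $M\ge0$ and constants $0<\rho<\delta<1$ and $\alpha_{\max}>0$. The reference value is

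$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k+1)\le\min\{m(k)+1,M\}.$$

In this notation, the rule of [7] asks for $0<\alpha_k<\alpha_{\max}$ such that

$$\phi_k(\alpha_k)\le F_k-\tfrac12\rho\,\alpha_k^2q_k, \tag{2.2}$$

$$\phi_k'(\alpha_k)\ge\delta\,[\phi_k'(0)-\alpha_kq_k]. \tag{2.3}$$

Such a step need not exist when $\alpha_{\max}$ is small. We therefore also accept $\alpha_k=\alpha_{\max}$ if it satisfies (2.2), and call a step of either kind *admissible*. Every step allowed in [7] is admissible, so our results cover that method. The next lemma, proved by the standard auxiliary-function device, shows that the search can always be completed.

**Lemma 2.3.** *If $(s_k,d_k)$ is a descent pair with $q_k>0$, an admissible step exists.*

**Proof.** Let $\alpha_k$ minimize $h(\alpha)=\phi_k(\alpha)+\frac12\rho\alpha^2q_k$ on $[0,\alpha_{\max}]$. Since $h'(0)\le0$ and $h''(0)=-(1-\rho)q_k<0$, we have $\alpha_k>0$ and $h(\alpha_k)<h(0)\le F_k$. This gives (2.2). If $\alpha_k<\alpha_{\max}$, then $h'(\alpha_k)=0$, so

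$$\phi_k'(\alpha_k)=-\rho\alpha_kq_k\ge\delta[\phi_k'(0)-\alpha_kq_k].\qquad\square$$

**Algorithm 2.4.**

- Step 0. Choose $x_0$ and the parameters above, and set $k=0$.
- Step 1. Compute a descent pair $(s_k,d_k)$ at $x_k$. If $q_k=0$, stop.
- Step 2. Compute $F_k$ and an admissible step $\alpha_k$.
- Step 3. Set $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

## 3. Convergence analysis

**Assumption 3.1.** The function $f$ is twice continuously differentiable, the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact, and the pairs $(s_k,d_k)$ are acceptable in the sense of Definition 2.2.

In the two lemmas below, Assumption 3.1 holds and Algorithm 2.4 generates an infinite sequence.

**Lemma 3.2.** *All iterates lie in $\Omega$, and $F_k$ is nonincreasing with a finite limit $F$.*

**Proof.** By (2.2), $f_{k+1}\le F_k$. Since $m(k+1)\le m(k)+1$, it follows that $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. Thus $f_k\le F_k\le f_0$, so $x_k\in\Omega$ and $F_k\ge\min_\Omega f$. $\square$

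**Lemma 3.3.** *If $f_{k+1}\to F$ along an infinite set $K$, then $q_k\to0$ and $f_k\to F$ along $K$.*

**Proof.** By (2.2), $\frac12\rho\alpha_k^2q_k\le F_k-f_{k+1}\to0$ along $K$. Suppose that $q_k\ge\varepsilon>0$ on an infinite subset of $K$. Along that subset $\alpha_k\to0$, so (2.3) eventually applies. The mean value theorem and $\phi_k'(0)\le0$ give $\theta_k\in(0,\alpha_k)$ with

$$\alpha_k\phi_k''(\theta_k)=\phi_k'(\alpha_k)-\phi_k'(0)\ge-\delta\alpha_kq_k .$$

Hence

$$\phi_k''(\theta_k)-\phi_k''(0)\ge(1-\delta)q_k\ge(1-\delta)\varepsilon. \tag{3.1}$$

The function $(x,s,d,t)\mapsto\partial_t^2 f(x+t^2s+td)$ is continuous, hence uniformly continuous on bounded sets. Since $x_k,s_k,d_k$ are bounded and $\theta_k\to0$, the left side of (3.1) tends to zero, which is impossible. Thus $q_k\to0$ along $K$.

By (2.1) and acceptability, $s_k\to0$ and $d_k\to0$ along $K$. As $\alpha_k\le\alpha_{\max}$, also $x_{k+1}-x_k\to0$ along $K$. Uniform continuity of $f$ on $\Omega$ now gives $f_k\to F$ along $K$. $\square$

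**Theorem 3.4** ([7, Theorem 3.4]). *Under Assumption 3.1, either Algorithm 2.4 stops at an iterate with $g_k^Ts_k=d_k^TH_kd_k=0$, or it generates an infinite sequence with*

$$\lim_{k\to\infty}g_k^Ts_k=0,\qquad\lim_{k\to\infty}d_k^TH_kd_k=0.$$

**Proof.** By Lemma 2.3 and (2.1), it suffices to show that $q_k\to0$ in an infinite run. Suppose instead that $q_k\ge\varepsilon>0$ on an infinite set $K$. We have

$$F\le\max\{f_{k+1},\dots,f_{k+M+1}\}\le F_k\to F, \tag{3.2}$$

because the maximum is at least $F_{k+M+1}$. One of these $M+1$ positions attains the maximum for infinitely many $k\in K$. So there is a least $j\ge1$ such that $f_{k+j}\to F$ along some infinite $K'\subset K$. Lemma 3.3, applied to the index set $K'+j-1$, yields

$$q_{k+j-1}\to0\quad\text{and}\quad f_{k+j-1}\to F\qquad\text{along }K'.$$

If $j=1$, the first limit contradicts the choice of $K$. If $j>1$, the second contradicts the choice of $j$. $\square$

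**Remark 3.5.** A finite run ends at a second-order stationary point. In an infinite run, Theorem 3.4 and acceptability give $g_k\to0$, $\lambda_k\to0$, $s_k\to0$ and $d_k\to0$. Hence $x_{k+1}-x_k\to0$, and by continuity every cluster point is second-order stationary. Also $f_{k+1}-f_k\to0$, which with (3.2) gives $f_k\to F$. Thus the conclusions of [7, Lemma 3.3] follow from the theorem.

Convergence of the iterates follows by a classical argument (see [11, Section 14.1]), which we include.

**Theorem 3.6** ([7, Theorem 3.7]). *Let Assumption 3.1 hold, and let $f$ have finitely many critical points in $\Omega$. Then any infinite sequence generated by Algorithm 2.4 converges to a point $x^*\in\Omega$ with $g(x^*)=0$ and $\lambda_{\min}(H(x^*))\ge0$.*

**Proof.** By Remark 3.5, every cluster point of $\{x_k\}$ lies in the finite set $C$ of critical points in $\Omega$. Let $c_k$ be a point of $C$ nearest to $x_k$. Compactness of $\Omega$ gives $x_k-c_k\to0$. Since $x_{k+1}-x_k\to0$, we get $c_{k+1}-c_k\to0$. As $C$ is finite, $c_k$ eventually equals a fixed $x^*$. Then $x_k\to x^*$, and $x^*$ is second-order stationary by Remark 3.5. $\square$

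## 4. An example

We show that Theorems 3.4 and 3.6 both fail for $M\ge1$ if Definition 2.2(b) and (c) are imposed only on the whole sequence.

Take $f(x)=x^2/2$ on $\mathbb R$, $m(k)=\min\{k,M\}$, and the parameters $\rho=0.1$, $\delta=0.2$, $\alpha_{\max}=10$ used in [7]. Put $a_i=1+2^{-i}$ and $b_i=a_i-a_{i+1}=2^{-i-1}$, and define

$$x_{2i}=a_i,\qquad x_{2i+1}=-b_i,\qquad s_k=x_{k+1}-x_k,\qquad d_k=0,\qquad\alpha_k=1.$$

These are bounded descent pairs, with

$$g_{2i}s_{2i}=-a_i(a_i+b_i)\to-1,\qquad g_{2i+1}s_{2i+1}=-a_ib_i<0.$$

Condition (a) and the whole-sequence form of (b) hold vacuously. Condition (c) holds because $\lambda_k=d_k=0$.

Both $F_{2i}$ and $F_{2i+1}$ are at least $a_i^2/2$, so

$$F_{2i}-f_{2i+1}\ge\tfrac12a_{i+1}(a_i+b_i)\ge\tfrac14|g_{2i}s_{2i}|,$$

$$F_{2i+1}-f_{2i+2}\ge\tfrac12b_i(a_i+a_{i+1})\ge\tfrac12|g_{2i+1}s_{2i+1}|.$$

This proves (2.2). The iterates alternate in sign, so $\phi_k'(1)=2x_{k+1}s_k>0$, which proves (2.3).

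The sequence is therefore a run of the method of [7], for a function with compact level sets and one critical point. Yet $g_ks_k\not\to0$, and $\{x_k\}$ does not converge. Definition 2.2 excludes this run, because along the odd indices $g_ks_k\to0$ while $s_k\to1$.

## 5. Conclusions

Under Assumption 3.1, the convergence theorem of [7] follows from monotonicity of $F_k$, one lemma about a single step, and the choice of a least offset. No result from the literature is needed in the proof.

A least-offset argument is logically a form of induction, so the saving lies in what the argument has to track. The scheme of [3, 8, 9] uses maximizing indices $l(k)$, nested indices $l(l(k)-j)$, two simultaneous induction claims, and a final reindexing. None of these occurs here. Convergence of $f_k$ and vanishing of the steps become corollaries, and the single quantity $q_k$ removes the three cases of [7]. This comparison is with the standard scheme and with the argument printed in [7]; the proofs in [6], to which [7] defers, were not available to us.
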